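# Minimax Sample Complexity of Distributionally Robust Value Estimation without Rare Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning with Kullback–Leibler ambiguity involve the effective horizon $H=(1-\gamma)^{-1}$, the radius $\delta$, and the smallest nonzero transition probability $\mathfrak p$. They are usually compared with the classical $H^3$ lower bound, which uses transitions of probability about $1/H$. We show that the answer changes when such rare transitions are absent. For $\mathfrak p\ge 1/H$, $\delta\le \mathfrak p/24$ and a large state space, the minimax number of samples per state for estimating the robust value of a policy to entrywise accuracy $\epsilon$ is
$$\tilde\Theta\left(\frac{H^{5/2}}{\epsilon^2}\sqrt{\frac{1+\delta H}{\mathfrak p}}\right).$$
No mixing assumption is made, and the exponent $5/2$ appears to be new even for $\delta=0$. The statistical price of robustness in this regime is therefore $\sqrt{1+\delta H}$, up to logarithms. The rate is attained by the plug-in estimator and by a model-free, variance-reduced Q-learning algorithm. Both learn the optimal robust $q$-function at the same rate when $\epsilon$ is at most the action gap. The results also hold for $\chi^2$ ambiguity sets.

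## 1 Introduction

A policy trained in a simulator is often deployed in a slightly different environment. Distributionally robust reinforcement learning (DR-RL) accounts for this by letting an adversary perturb every transition distribution within an ambiguity set. The basic statistical question is how many simulator calls are needed to learn the resulting worst-case values.

We consider tabular discounted problems with Kullback–Leibler (KL) ambiguity sets of radius $\delta$. Wang, Si, Blanchet and Zhou [17] introduced the regime of *limited adversarial power*, in which $\delta$ is a small fraction of the smallest nonzero transition probability $\mathfrak p$. They showed that variance-reduced Q-learning then needs $\tilde O(H^4\mathfrak p^{-3}\epsilon^{-2})$ samples per state-action pair, uniformly as $\delta\downarrow0$. They asked whether the horizon dependence can be brought down to the classical $H^3$.

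### 1.1 Our Motivation

Two issues remain after that work and its successors.

The first concerns the benchmark. The $H^3$ lower bound of Azar et al. [2] uses a state that is left with probability of order $1/H$. Bounds with a polynomial factor in $1/\mathfrak p$, however, are most informative when $\mathfrak p$ stays fixed as $H$ grows. This is the situation in a uniformized queue or a grid world with a fixed slip probability. The classical hard instance does not belong to this class.

The second concerns the role of $\delta$. An upper bound that is uniform in $\delta$ does not say whether a limited adversary makes learning harder. Nor does it say how small $\delta$ must be for the robust and non-robust problems to be equally difficult. We therefore ask:

*When no transition is rare and the adversary is limited, how does the sample complexity depend on the horizon and on the radius?*

### 1.2 Our Contributions

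We answer this question up to logarithmic factors for robust policy evaluation. The answer is $\Lambda H^3\epsilon^{-2}$ samples per state, where
$$\Lambda:=\sqrt{\frac{1-\gamma+\delta}{\mathfrak p}}. \tag{1.1}$$
The upper bounds extend to the optimal $q$-function when $\epsilon$ is at most the action gap.

| Method | Samples per pair | Origin |
|---|---|---|
| Model-based | $H^4\mathfrak p^{-1}\delta^{-2}\epsilon^{-2}$ | Shi and Chi [13] |
| Model-free | $H^4\mathfrak p^{-3}\epsilon^{-2}$ | S. Wang et al. [17] |
| Model-based | $(H^3+\sqrt\delta H^4)\epsilon^{-2}$ | Y. Wang et al. [18] |
| Model-based and model-free | $(H^{5/2}+\sqrt\delta H^3)\mathfrak p^{-1/2}\epsilon^{-2}$ | Theorems 1 and 2 |
| Lower bound | $(H^{5/2}+\sqrt\delta H^3)\mathfrak p^{-1/2}\epsilon^{-2}$ | Theorem 3 |

*Table 1: Bounds for $\mathfrak p\ge\max\{24\delta,1/H\}$ and $\epsilon\le1$, without logarithms. The first three rows need no gap condition.*

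The rate has three consequences.

1. **The cubic rate is not the limit.** For fixed $\mathfrak p$ and $\delta=O(1-\gamma)$, the horizon exponent is $5/2$.
2. **A limited adversary has a price.** It multiplies the minimax complexity by $\sqrt{1+\delta H}$. Robust and non-robust evaluation are equally hard up to $\delta\asymp1-\gamma$, and they separate beyond that point.
3. **Control can be harder than evaluation.** Without a gap condition, estimating $q^*$ from equally many samples per pair requires the cubic rate even for fixed $\mathfrak p$ and $\delta=0$ (Theorem 4).

The $H^{5/2}$ lower bound holds for adaptive sampling. The $\sqrt\delta H^3$ lower bound is proved for synchronous sampling, the model of [14, 17, 18]. Whether adaptive sampling can reduce this second term is left open.

### 1.3 Literature Review

**Minimax Sample Complexity of Tabular RL:** The rate $H^3\epsilon^{-2}$ per pair is optimal over all MDPs [1, 2], and it is also the worst-case rate for policy evaluation [12]. Wainwright [15] attained it with variance-reduced Q-learning. Our algorithm uses the epochs of [15, 17] together with the clipped, recursively updated steps of Jin et al. [6]. Faster rates are known under uniform mixing [16]. We allow any number of recurrent classes and arbitrarily slow mixing.

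**Instance-Dependent Analysis:** Khamaru et al. [7, 8] characterized the local complexity of non-robust value estimation by an asymptotic variance. For $\delta=0$ and small $\epsilon$, our upper bound amounts to a new worst-case bound on that variance. For $\delta>0$ the robust Bellman operator has kinks, and the variance no longer determines the minimax rate.

**Robust MDPs and RL:** Robust dynamic programming is developed in [5, 11], and sample complexity bounds appear in [13, 14, 17, 18]. All of those upper bounds are at least cubic in $H$.

**Techniques:** We use the total variance argument of [2], a discrete form of Tanaka's formula, and a resolvent corrector in the spirit of Kipnis and Varadhan [9]. The lower bound uses moment matching for nonsmooth functionals [3, 10], with unbalanced priors similar to those of tolerant testing [4].

## 2 Distributionally Robust Reinforcement Learning

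### 2.1 Kullback–Leibler Divergence Constrained DR-RL

Let $\mathbf S$ and $\mathbf A$ be finite state and action spaces. The rewards $r(s,a)\in[0,1]$ are known, and the nominal transition distributions $p_{s,a}$ are unknown. For a probability vector $p$, write $pf$ and $\mathrm{sd}_p(f)$ for the mean and standard deviation of $f$. Define
$$\rho_p(f):=\min\{\nu f:\ \nu\ll p,\ D(\nu\|p)\le\delta\},\qquad D(\nu\|p):=\sum_y p(y)\,\phi\Big(\frac{\nu(y)}{p(y)}-1\Big),$$
where $\phi(h)=(1+h)\log(1+h)-h$ gives the KL divergence. With $v(q)(s):=\max_a q(s,a)$, the robust Bellman operator is
$$\mathcal T(q)(s,a):=r(s,a)+\gamma\,\rho_{p_{s,a}}(v(q)).$$
It is a monotone $\gamma$-contraction, and its fixed point $q^*$ is the optimal robust $q$-function [5, 11].

Let $v^*=v(q^*)$, and let $\pi^*$ be a greedy policy for $q^*$. The *action gap* is
$$\Delta:=\min_{s}\min_{a\ne\pi^*(s)}\{v^*(s)-q^*(s,a)\}.$$
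Robust evaluation of a deterministic policy is the case $|\mathbf A|=1$, for which $\Delta=\infty$.

### 2.2 Synchronous Sampling

A simulator returns independent draws from any $p_{s,a}$. Sampling is *synchronous* if every pair is sampled the same, fixed number of times.

**Definition 1.** The *$n$-sample empirical operator* $\mathbf T$ is obtained from $\mathcal T$ by replacing each $p_{s,a}$ with the empirical distribution $\hat p_{s,a}$ of $n$ fresh draws.

**Assumption 1** (No Rare Transitions). Every nonzero $p_{s,a}(s')$ is at least $\mathfrak p$, and $H\ge\max\{2,1/\mathfrak p\}$.

**Assumption 2** (Limited Adversarial Power [17]). $0\le\delta\le\mathfrak p/24$.

Both assumptions hold throughout. They imply $H^{-1/2}\le\Lambda\le2$ and $\delta/\mathfrak p\le\Lambda$. For a failure probability $\eta\in(0,1)$, put
$$L:=\log\frac{4|\mathbf S||\mathbf A|H}{\eta\min\{\epsilon,1\}}.$$
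The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 The Plug-in Estimator and Variance Reduction

### 3.1 The Plug-in Estimator

Let $\mathbf T$ be an $n$-sample empirical operator. The plug-in estimator $\hat q$ is its fixed point. For the model-free algorithm we also need the fixed point $q^\circ$ of
$$q\mapsto\mathcal T(q)+\mathbf T(q^*)-\mathcal T(q^*). \tag{3.1}$$

**Proposition 3.1.** Let $n\ge CLH/\mathfrak p$ and $e_n:=C\sqrt{\Lambda H^3L/n}$. If $e_n\le\Delta/2$, then with probability at least $1-e^{-4L}$,
$$\|\hat q-q^*\|_\infty\le e_n\quad\text{and}\quad\|q^\circ-q^*\|_\infty\le e_n .$$

The proof is in Appendix B.3.

**Theorem 1.** Let $0<\epsilon\le\min\{\sqrt H,\Delta\}$. If $n\ge C\Lambda H^3L/\epsilon^2$, then $\|\hat q-q^*\|_\infty\le\epsilon$ with probability at least $1-\eta$.

*Proof.* We have $\Lambda H^3/\epsilon^2\ge H^{3/2}\mathfrak p^{-1/2}\ge H/\mathfrak p$. So for large $C$, Proposition 3.1 applies with $e_n\le\epsilon/2$. ∎

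### 3.2 The Variance-Reduced Distributionally Robust Q-Learning

For a sufficiently large absolute constant $c_{\rm vr}$, set
$$l_0=\Big\lceil\log_2\frac H\epsilon\Big\rceil,\quad k_0=\lceil2H\rceil,\quad n_0=\Big\lceil c_{\rm vr}L\Big(H+\frac{\delta H^2}{\mathfrak p}\Big)\Big\rceil,\quad m=\Big\lceil\frac{c_{\rm vr}\Lambda H^3L}{\epsilon^2}\Big\rceil. \tag{3.2}$$
Let $\mathrm{clip}_t$ denote entrywise projection onto $[-t,t]$.

**Algorithm 1.** Start from $\bar q_0=0$. For $l=1,\dots,l_0$:

1. Set $b=2^{1-l}H$ and $q_0=\bar q_{l-1}$. Draw an $m$-sample operator $\widetilde{\mathbf T}$ and set $y_0=\widetilde{\mathbf T}(q_0)$.
2. For $k=1,\dots,k_0$, draw an $n_0$-sample operator $\mathbf T_k$ and set
$$q_k=q_{k-1}+\mathrm{clip}_{b/H}(y_{k-1}-q_{k-1}),\qquad y_k=y_{k-1}+\mathbf T_k(q_k)-\mathbf T_k(q_{k-1}).$$
3. Set $\bar q_l=q_{k_0}$.

Return $\bar q_{l_0}$.

The samples of one pair can be discarded before the next pair is processed, so the algorithm stores $O(|\mathbf S||\mathbf A|)$ numbers.

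**Proposition 3.2.** Let $0<\epsilon\le\min\{1,\Delta\}$. Condition on the first $l-1$ epochs, and suppose $\|\bar q_{l-1}-q^*\|_\infty\le2^{1-l}H$. Then $\|\bar q_l-q^*\|_\infty\le2^{-l}H$ with probability at least $1-e^{-3L}$.

The proof is in Appendix B.4.

**Theorem 2.** Let $0<\epsilon\le\min\{1,\Delta\}$. With probability at least $1-\eta$, Algorithm 1 returns an estimate within $\epsilon$ of $q^*$. The total number of samples is
$$O\left(\frac{|\mathbf S||\mathbf A|\,H^{5/2}L^2}{\epsilon^2}\sqrt{\frac{1+\delta H}{\mathfrak p}}\right).$$

*Proof.* Apply Proposition 3.2 and a union bound over the $l_0\le2L$ epochs. Each pair is sampled $l_0(m+k_0n_0)$ times, and $k_0n_0=O(L(H^2+\delta H^3/\mathfrak p))=O(m)$. ∎

### 3.3 Overview of the Analysis

Divide all values by $H$, so that they lie in $[0,1]$, and first take $\delta=0$. Let $\mu(x)$ be the discounted number of visits to state $x$, and let $\sigma(x)$ be the standard deviation of the next value from $x$. Sampling noise at $x$ perturbs the estimate by about $\mu(x)\sigma(x)/\sqrt n$.

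The total variance argument gives $\sum_x\mu(x)\sigma(x)=O(\sqrt H)$, which leads to the cubic rate. But the errors at different states are independent, so the relevant quantity is the sum of squares. A bounded martingale cannot return to one level many times while taking large steps away from it. Without rare transitions, this gives $\mu(x)\sigma(x)=O(\mathfrak p^{-1/2})$ for every $x$. Hence $\sum_x\mu(x)^2\sigma(x)^2=O(\sqrt{H/\mathfrak p})$, which yields the exponent $5/2$.

For $\delta>0$ the worst-case kernel depends on the noise, and it steers the chain toward states with negative errors. However, the adversary needs about $1/\delta$ steps to change the law of a path appreciably. Errors therefore still cancel over windows of that length. The next proposition proves this for all of the adversary's kernels at once.

For a transition matrix $Q$ and $\theta>0$, write
$$R^Q_\theta:=((1+\theta)I-Q)^{-1},\qquad \omega:=\frac{1-\gamma}\gamma\in\Big[\frac1H,\frac2H\Big],$$
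so that $R^Q_\omega=\gamma(I-\gamma Q)^{-1}$. For a matrix $P$, let $\mathrm{sd}_P(f)$ be the vector of row-wise standard deviations.

**Proposition 3.3.** Let $P$ be a transition matrix whose nonzero entries are at least $\mathfrak p$. Fix $v\in[0,1]^{\mathbf S}$ and $\theta\ge\omega$, and put $\sigma=\mathrm{sd}_P(v)$. Let $\mathcal Q$ be the set of transition matrices $Q$ satisfying
$$Q\ge P/2,\qquad |(Q-P)f|\le\sqrt\theta\,\mathrm{sd}_P(f)\ \text{ for all }f,\qquad Qv\ge v-\omega-\sqrt\omega\,\sigma. \tag{3.3}$$
Then $R^Q_\omega\sigma\le C/\sqrt\omega$ for all $Q\in\mathcal Q$. If $\hat P$ is formed from $n\ge L/\mathfrak p$ draws per row, then with probability at least $1-e^{-5L}$,
$$\sup_{Q\in\mathcal Q}\big\|R^Q_\omega(\hat P-P)v\big\|_\infty^2\le\frac{CL}{n\omega}\sqrt{\frac\theta{\mathfrak p}}.$$

The proof is in Appendix B.2.

## 4 The Minimax Lower Bound

**Theorem 3.** Let $|\mathbf A|=1$, $\mathfrak p\le c$, $0<\epsilon\le cH$ and $|\mathbf S|\ge C\sqrt{\mathfrak pH}$. Suppose an estimator is within $\epsilon$ of $v^*$ in the supremum norm, with probability at least $3/4$, on every instance satisfying Assumption 1.

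(a) Even with adaptive sampling, its total sample budget is at least $c|\mathbf S|H^{5/2}\mathfrak p^{-1/2}\epsilon^{-2}$.

(b) If it draws $n$ samples from each state, then
$$n\ge\frac{c\,\Lambda H^3}{\epsilon^2\log^3(2+\delta H)}.$$

**Corollary 3.1.** Under the conditions of Theorem 3 and for $\epsilon\le\sqrt H$, the minimax synchronous sample complexity of robust policy evaluation is $\tilde\Theta(|\mathbf S|\Lambda H^3\epsilon^{-2})$.

The proof of Theorem 3 is in Appendix C. For constant $\mathfrak p$ and large $\delta H$, the hard instance is a walk on about $\sqrt{\delta H}$ hubs. At each hub, a path of about $\delta^{-1/2}$ states turns the adversary's small bias into a nearly free choice between two "coins". Each coin is another such path, and it amplifies a small unknown drift. The adversary picks the worse coin, so the value depends on the *absolute values* of the drifts. These do not cancel across hubs.

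## 5 Extensions

### 5.1 $\chi^2$ Divergence Ambiguity Sets

The proofs use only that $\phi$ is convex, that $\phi(0)=\phi'(0)=0$, and that
$$2/3\le\phi''\le2\quad\text{on }[-1/2,1/2]. \tag{5.1}$$
All results therefore hold unchanged for the $\chi^2$ sets of [17], where $\phi(h)=h^2/2$, under Assumptions 1 and 2.

### 5.2 Control without an Action Gap

**Theorem 4.** (a) If $\Lambda$ is replaced by $1$ in (3.2), Algorithm 1 is $\epsilon$-accurate with probability at least $1-\eta$ for every $\epsilon\le1$ and every $\Delta\ge0$. It then uses $O(|\mathbf S||\mathbf A|H^3L^2\epsilon^{-2})$ samples.

(b) Let $\delta=0$ and $|\mathbf A|=2$, with the other conditions as in Theorem 3. Synchronous estimation of $q^*$ on all instances requires at least $cH^3/(\epsilon^2\log^3H)$ samples per pair.

Thus the gap condition in Theorems 1 and 2 cannot simply be dropped. The proof is in Appendix D.

# Appendices

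## A The Empirical Robust Bellman Operator

The next lemma shows that the robust sampling error equals the non-robust one up to a term of relative order $\sqrt{\delta/\mathfrak p}$. It sharpens the recentered estimates of [17].

**Lemma 1.** Let $p$ be a probability vector whose smallest nonzero entry $p_\wedge$ is at least $16\delta$.

(a) If $\nu=p(1+h)$ and $D(\nu\|p)\le\delta$, then $|h|\le\sqrt{3\delta/p_\wedge}<1/2$ and $ph^2\le3\delta$. Hence $|(\nu-p)f|\le\sqrt{3\delta}\,\mathrm{sd}_p(f)$ for all $f$.

(b) Let $\tilde p$ be another such vector with $|\tilde p-p|\le tp$ and $t\le1/2$. Put $\Psi(u)=\rho_{\tilde p}(u)-\rho_p(u)-(\tilde p-p)u$. Then for all $u$ and $w$,
$$|\Psi(u)-\Psi(w)|\le Ct\sqrt\delta\,\mathrm{sd}_p(u-w).$$

*Proof.* (a) By (5.1), $h^2/3\le\phi(h)\le h^2$ for $|h|\le1/2$. At every point of the support, $\phi(h)\le\delta/p_\wedge<1/12\le\phi(\pm1/2)$. Convexity gives $|h|<1/2$, and so $h^2\le3\phi(h)$. The last claim follows from $ph=0$ and Cauchy–Schwarz.

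(b) Assume $\delta>0$, since otherwise $\Psi=0$. Let $u$ be nonconstant on the common support, and let $p(1+h)$ and $\tilde p(1+\tilde h)$ be the two minimizers. By (a), the nonnegativity constraints are inactive. The Karush–Kuhn–Tucker conditions then show that
$$p\phi(h)=\tilde p\phi(\tilde h)=\delta,$$
and that $g=\phi'(h)$ and $\tilde g=\phi'(\tilde h)$ are strictly decreasing affine functions of $u$. The minimizers are unique by strict convexity.

Let $\|\cdot\|$ be the $L^2(p)$ norm. We claim that $d:=\|\tilde h-h\|\le Ct\sqrt\delta$. We have $|\tilde p-p|\le2t\min\{p,\tilde p\}$, and the two $L^2$ norms are equivalent. So we may exchange $p$ and $\tilde p$ if necessary and assume
$$\tilde g-g=\alpha+\beta g\quad\text{with }\beta\ge0.$$
By (5.1),
$$\|\tilde g-g\|\le2d,\qquad\|g\|\le2\sqrt{3\delta},\qquad\mathrm{sd}_p(g)\ge\tfrac23\|h\|\ge\tfrac23\sqrt\delta.$$
Hence $\beta\le3d/\sqrt\delta$ and $|\alpha|\le Cd$. Moreover, $|p\tilde h|=|(p-\tilde p)\tilde h|\le Ct\sqrt\delta$, and convexity gives
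$$p[g(\tilde h-h)]\le p\phi(\tilde h)-p\phi(h)=(p-\tilde p)\phi(\tilde h)\le2t\delta.$$
Therefore
$$\tfrac23d^2\le p[(\tilde g-g)(\tilde h-h)]=\alpha\,p\tilde h+\beta\,p[g(\tilde h-h)]\le Cdt\sqrt\delta,$$
which proves the claim.

By Danskin's theorem, $\Psi$ has gradient $\tilde p(y)\tilde h(y)-p(y)h(y)$ at every nonconstant $u$. This signed measure has total mass zero. Its density with respect to $p$ has norm at most $d+t\|\tilde h\|\le Ct\sqrt\delta$. Now integrate the continuous function $\Psi$'s derivative along the segment from $w$ to $u$. Either the segment contains at most one constant function, or it consists of constants and $\Psi$ vanishes on it. ∎

Each tail bound below is applied with failure probability $e^{-10L}$. The probabilities in Propositions 3.1–3.3 then follow from union bounds.

Let $n\ge CL/\mathfrak p$. The Chernoff bound gives, for every pair,
$$|\hat p-p|\le t_np,\qquad t_n:=C\sqrt{L/(n\mathfrak p)}\le1/10. \tag{A.1}$$
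On this event, Lemma 1(b) gives, for all $u$ and $w$,
$$\big|\rho_{\hat p}(u)-\rho_{\hat p}(w)-\rho_p(u)+\rho_p(w)-(\hat p-p)(u-w)\big|\le C\sqrt{\frac{\delta L}{\mathfrak pn}}\,\mathrm{sd}_p(u-w). \tag{A.2}$$

Next fix $v$. For independently sampled rows $p_x$, put $\xi(x)=(\hat p_x-p_x)v$ and $\sigma(x)=\mathrm{sd}_{p_x}(v)$. A single draw of $v$ deviates from its mean by at most $\sigma(x)/\sqrt{\mathfrak p}$. So for fixed weights $\alpha_x$ and $n\ge L/\mathfrak p$, Bernstein's inequality gives
$$\Big(\sum_x\alpha_x\xi(x)\Big)^2\le\frac{CL}n\sum_x\alpha_x^2\sigma(x)^2. \tag{A.3}$$

## B Proofs for the Analysis of Algorithms

Except in Appendix B.4, all values from now on are divided by $H$. The Bellman equation of a fixed policy then reads $\rho(v)-v=\omega(v-r)$, where $\rho$ acts row by row.

The matrix $\theta R^Q_\theta$ is a transition matrix, and
$$R^Q_\theta(Q-I)=(Q-I)R^Q_\theta=\theta R^Q_\theta-I. \tag{B.1}$$
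Define $\Gamma_Q(f)(x)=\sum_yQ(x,y)(f(y)-f(x))^2$. Then
$$Qf^2-f^2=2f(Qf-f)+\Gamma_Q(f). \tag{B.2}$$

### B.1 A Local Time Bound

**Lemma 2.** Let $u\in[0,1]^{\mathbf S}$ satisfy $Qu\ge u-\omega$. Fix a state $s$, and put $\mu=R^Q_\omega(s,\cdot)$ and $a(x)=\sum_yQ(x,y)|u(y)-u(x)|$. Then for every $\theta\ge\omega$:

(i) $\mu\Gamma_Q(u)\le3$;

(ii) $\mu(x)a(x)\le4$ for every $x$;

(iii) $\sum_x\mu(x)\,a(x)^2R^Q_\theta(x,x)^2\le32/\theta$.

*Proof.* The measure $\mu$ has mass $1/\omega$. By (B.1), $\mu(Q-I)f\le\|f\|_\infty$ for every $f\ge0$. By (B.2), $\Gamma_Q(u)\le(Q-I)u^2+2\omega$. This gives (i).

Fix $x$ and let $f=(u-u(x))_+$. Jensen's inequality gives $Qf\ge f-\omega$. At $x$ itself,
$$Qf(x)-f(x)=\tfrac12\big(a(x)+Qu(x)-u(x)\big).$$
Therefore
$$(Q-I)f\ge\tfrac12a(x)\mathbf 1_x-\omega. \tag{B.3}$$
Integrating (B.3) against $\mu$ gives (ii).

Now write $R=R^Q_\theta$ and $V(x)=\sum_y\theta R(x,y)(u(y)-u(x))^2$. Apply $R$ to (B.3) and evaluate at $x$. By (B.1) and Cauchy–Schwarz,
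$$\tfrac12a(x)R(x,x)\le\omega/\theta+\theta Rf(x)\le\omega/\theta+\sqrt{V(x)}.$$
Expanding the square in $V$ and using (B.1) gives
$$V=(Q-I)Ru^2-2u\,R(Qu-u)\le(Q-I)Ru^2+2\omega/\theta.$$
Hence $\mu V\le3/\theta$. The sum in (iii) is thus at most $8(\omega/\theta^2+3/\theta)\le32/\theta$. ∎

### B.2 Proof of Proposition 3.3

Fix $Q\in\mathcal Q$ and a state $s$, and let $\mu=R^Q_\omega(s,\cdot)$. By the first two conditions in (3.3), $Q$ and $P$ have the same support, and the nonzero entries of $Q$ are at least $\mathfrak p/2$.

**Step 1: returns weighted by variance.** Let $u=(v+v^2)/8$. We have $\Gamma_Q(v)\ge\sigma^2/2$. So (B.2) and (3.3) give
$$8(Qu-u)=(1+2v)(Qv-v)+\Gamma_Q(v)\ge-3\omega-3\sqrt\omega\,\sigma+\sigma^2/2\ge-8\omega.$$
Thus Lemma 2 applies to $u$.

Increments of $v$ are at most $8$ times those of $u$, so $\sigma^2\le C\Gamma_Q(u)$. Lemma 2(i) gives $\mu\sigma^2\le C$, and hence $\mu\sigma\le C/\sqrt\omega$. This is the first claim.

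On the support of row $x$ we have $|u(y)-u(x)|\le2a(x)/\mathfrak p$. Hence $\Gamma_Q(u)\le2a^2/\mathfrak p$ and $\sigma\le Ca/\sqrt{\mathfrak p}$. By Cauchy–Schwarz and Lemma 2(iii),
$$\sum_x\mu(x)R^Q_\theta(x,x)\sigma(x)^2\le\frac C{\sqrt{\mathfrak p}}\sum_x\mu(x)\,a(x)R^Q_\theta(x,x)\,\sigma(x)\le\frac C{\sqrt{\mathfrak p\theta}}. \tag{B.4}$$

**Step 2: an energy inequality.** Define
$$\mathcal E(f)=f(s)^2+\theta\,\mu f^2+\tfrac14\mu\Gamma_P(f).$$
Let $g=g_x=R^P_{3\theta}\mathbf 1_x\ge0$. This function does not depend on $Q$, and it satisfies $Pg-g=3\theta g-\mathbf 1_x$. By (B.2) and (3.3),
$$\begin{aligned}(Q-I)g^2&\ge6\theta g^2-2g(x)\mathbf 1_x-2g\sqrt{\theta\Gamma_P(g)}+\tfrac12\Gamma_P(g)\\&\ge2\theta g^2+\tfrac14\Gamma_P(g)-2g(x)\mathbf 1_x.\end{aligned}$$
Applying $R^Q_\theta$ and evaluating at $x$ gives $g(x)\le2R^Q_\theta(x,x)$. Integrating against $\mu$ instead, and using $\omega\le\theta$, gives $\mathcal E(g)\le2g(x)\mu(x)$. Together,
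$$\mathcal E(g_x)\le4\mu(x)R^Q_\theta(x,x). \tag{B.5}$$

**Step 3: the corrector.** Let $\xi=(\hat P-P)v$ and
$$\chi=R^P_{3\theta}\xi=\sum_x\xi(x)g_x.$$
Apply (A.3) to every value $\chi(y)$ and every difference $\chi(y')-\chi(y)$. The resulting event depends on neither $Q$ nor $s$. Since $\mathcal E$ is a nonnegative combination of squares of such values and differences, (B.4) and (B.5) give
$$\mathcal E(\chi)\le\frac{CL}n\sum_x\sigma(x)^2\mathcal E(g_x)\le\frac{CL}{n\sqrt{\mathfrak p\theta}}.$$

We have $\xi=3\theta\chi-(Q-I)\chi+(Q-P)\chi$. By (B.1),
$$\mu\xi=\chi(s)+(3\theta-\omega)\mu\chi+\mu(Q-P)\chi.$$
Finally, use $|(Q-P)\chi|\le\sqrt{\theta\Gamma_P(\chi)}$ and Cauchy–Schwarz with respect to $\mu$:
$$(\mu\xi)^2\le C\,\frac\theta\omega\,\mathcal E(\chi)\le\frac{CL}{n\omega}\sqrt{\frac\theta{\mathfrak p}}.\qquad∎$$

### B.3 Proof of Proposition 3.1

Write $v=v^*$. For each pair, put $z=\rho_{\hat p}(v)-\rho_p(v)$, $\xi=(\hat p-p)v$ and $\sigma=\mathrm{sd}_p(v)$. By (A.1)–(A.3) and $n\ge CLH/\mathfrak p$,
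$$t_n^2\le\omega,\qquad|z-\xi|\le C\sqrt{\frac{\delta L}{\mathfrak pn}}\,\sigma,\qquad|z|\le C\sqrt{\frac Ln}\,\sigma\le\sqrt\omega\,\sigma. \tag{B.6}$$
Both $q^\circ$ and $\hat q$ are fixed points of maps of the form
$$q\mapsto q^*+\gamma\big(z+\tilde\rho(v(q))-\tilde\rho(v)\big). \tag{B.7}$$
Here $\tilde\rho=\rho_p$ for $q^\circ$, and $\tilde\rho=\rho_{\hat p}$ for $\hat q$.

Restrict attention to the pairs $(s,\pi^*(s))$, and let $P$ be their nominal matrix. Let $w$ solve
$$w=v+\gamma\big(z+\tilde\rho(w)-\tilde\rho(v)\big).$$
In each row, $\tilde\rho(w)-\tilde\rho(v)$ lies between the means of $w-v$ under the minimizers for $w$ and for $v$. The ambiguity sets are convex. So $\tilde\rho(w)-\tilde\rho(v)=Q(w-v)$ for a matrix $Q$ with feasible rows, and hence $w-v=R^Q_\omega z$.

This $Q$ satisfies (3.3) with $\theta=8(\omega+\delta)$:

- Lemma 1(a) and (A.1) give $Q\ge0.6\cdot0.9\,P\ge P/2$.
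- They also give $|(Q-P)f|\le(\sqrt{3.3\,\delta}+t_n)\,\mathrm{sd}_P(f)\le\sqrt\theta\,\mathrm{sd}_P(f)$.
- By (B.6), $Qv\ge\tilde\rho(v)\ge\rho_p(v)-|z|\ge v-\omega-\sqrt\omega\,\sigma$.

Proposition 3.3, (B.6) and $\delta/\mathfrak p\le\Lambda$ now give
$$\|w-v\|_\infty\le C\sqrt{\frac{\Lambda HL}n}+C\sqrt{\frac{\delta HL}{\mathfrak pn}}\le C\sqrt{\frac{\Lambda HL}n}. \tag{B.8}$$

Define $q'=q^*+\gamma(z+\tilde\rho(w)-\tilde\rho(v))$ on all pairs. Since $\Lambda H\ge1$,
$$\|q'-q^*\|_\infty\le\|z\|_\infty+\|w-v\|_\infty\le e_n/H.$$
The normalized gap is $\Delta/H\ge2e_n/H$, so $\pi^*$ is greedy for $q'$. Thus $v(q')=w$, and $q'$ is the fixed point of (B.7). ∎

### B.4 Proof of Proposition 3.2

Here we use the original units. Note that $b>\epsilon$ in every epoch, and that $m\ge c_{\rm vr}LH^2/\mathfrak p$ and $n_0\ge c_{\rm vr}L/\mathfrak p$.

Let $q^\circ$ be the fixed point of (3.1) with $\mathbf T=\widetilde{\mathbf T}$. By Proposition 3.1, $\|q^\circ-q^*\|_\infty\le\epsilon/8\le b/8$. Define the tracking error
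$$\zeta_k=y_k-\mathcal T(q_k)-\widetilde{\mathbf T}(q^*)+\mathcal T(q^*).$$
By (A.2) and Hoeffding's inequality, $\|\zeta_0\|_\infty\le Cb\sqrt{L/m}$.

The iterate $q_k$ does not depend on $\mathbf T_k$, and $\|q_k-q_{k-1}\|_\infty\le b/H$. By (A.2), each entry of $\zeta_k-\zeta_{k-1}$ equals
$$\gamma(\hat p_k-p)\big(v(q_k)-v(q_{k-1})\big)$$
up to an error of at most $C(b/H)\sqrt{\delta L/(\mathfrak pn_0)}$. The displayed terms sum to a martingale with $k_0n_0$ increments, each at most $2b/(Hn_0)$ in size. By Azuma's inequality and (3.2),
$$\max_k\|\zeta_k\|_\infty\le Cb\sqrt{\frac Lm}+\frac{Cb}H\left(\sqrt{\frac{k_0L}{n_0}}+k_0\sqrt{\frac{\delta L}{\mathfrak pn_0}}\right)\le\frac b{8H}.$$

Let $d_k=\|q_k-q^\circ\|_\infty$. Then $d_0\le9b/8$ and $\|y_k-q^\circ\|_\infty\le\gamma d_k+b/(8H)$. The clipped update satisfies
$$\min\{y_k,\ q_k+b/H\}\le q_{k+1}\le\max\{y_k,\ q_k-b/H\}.$$
Therefore
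$$d_{k+1}\le\max\{\gamma d_k+b/(8H),\ d_k-b/H\}.$$
The first term is the larger one whenever $d_k\le9b/8$. Induction gives $d_k\le b/8+\gamma^kb$. Hence $\|q_{k_0}-q^*\|_\infty\le b/4+e^{-2}b\le b/2$. ∎

## C Proof of the Lower Bound

Write $\bar\epsilon=\epsilon/H$ for the normalized accuracy.

### C.1 The Hard Instances

Let $\beta=C_0\mathfrak p\le1/8$, where $C_0\ge4$ is a large absolute constant, and let $\kappa=\sqrt{\delta/\beta}$. For $|\alpha|\le1/2$, define a law on the steps $\{-1,0,1\}$ by
$$p_\alpha=\big(\beta(1-\alpha),\ 1-2\beta,\ \beta(1+\alpha)\big).$$
Let $\psi(\alpha)$ be the worst-case mean step under $p_\alpha$.

By Lemma 1(a), $-\sqrt6\,\kappa\beta\le\psi(0)\le0$. By Lemma 1(b), the difference quotients of $\psi$ are within $C\kappa\beta$ of $2\beta$. For large $C_0$ they lie in $[\beta,3\beta]$, and so $\psi$ has a zero $\alpha_0\in[0,1/4]$.

Fix an even integer $K\ge2$ and an integer $\ell\ge1$ such that $W:=K\ell$ satisfies $W^2\le\beta H$. There are hubs $0,\dots,K$, of which $0$ and $K$ are absorbing. Every other hub $i$ has three *segments*, each a copy of $\{-\ell,\dots,\ell\}$:

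- A **selector** is centered at hub $i$. Its interior points move according to $p_0$. Its two ends are the centers of the two coins below.
- Two **coins**, labelled $(i,+)$ and $(i,-)$, each have left end at hub $i-1$ and right end at hub $i+1$. Their interior points move according to $p_{\alpha_0-\tau_{i,\pm}}$. The parameters $\tau_{i,\pm}\in[-1/4,1/4]$ are unknown.

Every non-absorbing state is an interior point of exactly one segment. There are at most $6W$ states, and Assumption 1 holds. Any unused states of $\mathbf S$ are made absorbing.

The reward is $i/K$ at hub $i$ and on its selector, and $i/K+j/W$ at point $j$ of its coins. These definitions agree at shared points.

Let $s_0$ be hub $K/2$, and let $F(\tau)$ be its normalized robust value. For $\tau=0$ we have $\rho(r)=r$, so the value function is $r$ and $F(0)=1/2$.

**Lemma 3.** $|F(\tau')-F(\tau)|\le C\ell\,\|\tau'-\tau\|_1$.

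*Proof.* Let $(v,\rho)$ and $(v',\rho')$ correspond to $\tau$ and $\tau'$. Let $Q$ be a worst-case kernel for $v$ under $\tau$, and put $z=\rho'(v')-\rho(v')$. Then $v'-v\le\gamma z+\gamma Q(v'-v)$, and so $v'-v\le R^Q_\omega z$.

The vector $z$ vanishes outside the coins. Let $x$ be an interior point of a coin, with nominal row $p$, whose parameter changes by a small amount $e$. Use Lemma 1(b), the bound $\mathrm{sd}_p(f)\le p|f|/\sqrt{\mathfrak p}$, and $\delta\le\mathfrak p$. They give
$$|z(x)|\le C|e|\;p|v'-v(x)|.$$
The value is continuous in $\tau$, and $p\le2Q(x,\cdot)$. So the right side is at most $C|e|(a(x)+o(1))$ as $\tau'\to\tau$, with $a$ as in Lemma 2 for $u=v$.

A coin has fewer than $2\ell$ interior points. Lemma 2(ii) therefore gives $F(\tau')-F(\tau)\le(C\ell+o(1))\|\tau'-\tau\|_1$. Integrate this bound along the segment between two parameter vectors, in both directions. ∎

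**Lemma 4.** Let $0<t\le1/(4W)$. Suppose that either

(i) all coins have parameter $t$, or

(ii) $\kappa\ell\ge7$, and at each hub one coin has parameter $t$ and the other has $-t$.

Then $F(\tau)\le1/2-c_1tW$ for an absolute constant $c_1>0$.

*Proof.* Call a coin *falling* if its parameter is $t$, and *rising* otherwise. We choose a feasible kernel $Q$ as follows.

On each coin, use the row that minimizes the mean step. That mean lies in $[-3\beta t,-\beta t]$ on falling coins and in $[\beta t,3\beta t]$ on rising coins. On the selectors, use $p_0$ in case (i). In case (ii), use $p_{\pm\kappa/2}$, biased toward the falling coin. This row is feasible because $\phi(h)\le h^2$ gives a divergence of at most $\beta\kappa^2/2\le\delta$.

Let $\mu=R^Q_\omega(s_0,\cdot)$. Write $\mu_{\rm f},\mu_{\rm r},\mu_{\rm s}$ for its masses on the interiors of falling coins, rising coins and selectors. Write $\mu_{\rm a}$ for its mass on the absorbing hubs. By (B.1),
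$$F(\tau)-\tfrac12\le\omega\mu r-r(s_0)=\mu(Qr-r)\le-\frac{\beta t}W(\mu_{\rm f}-3\mu_{\rm r}). \tag{C.1}$$

*One segment.* Each segment is entered at its center. Its step probabilities $\beta_\pm$ satisfy $\beta\le\beta_-+\beta_+\le3\beta$. Let $T$ be the exit time and $y=\frac12\log(\beta_+/\beta_-)$. The gambler's ruin formula gives
$$\mathbb ET=\frac{\ell}{\beta_-+\beta_+}\cdot\frac{\tanh(\ell y)}{\tanh y}\le\frac{\ell^2}\beta\le H,$$
where the ratio is read as $\ell$ when $y=0$. By Jensen's inequality, $\mathbb E\gamma^T\ge\gamma^H\ge1/4$.

On a coin, the squared position increases in mean by at most $3\beta+6\beta t\ell\le4\beta$ per step. Hence
$$\ell^2\,\mathbb E\gamma^T\le4\beta\,\mathbb E\sum_{k<T}\gamma^k,$$
so the discounted duration of a coin is at least $\ell^2/(16\beta)$.

*Comparing the masses.* In case (ii), reflect a selector path that ends at the falling coin. This multiplies its probability by $\big(\frac{1-\kappa/2}{1+\kappa/2}\big)^\ell\le e^{-7}$. So in both cases, the discounted probability of leaving a selector is at least $1/8$ toward a falling coin and at most $e^{-7}$ toward a rising one.

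Let $N=\mathbb E\sum_k\gamma^{k+1}$, where $k$ runs over time $0$ and all later times at which a selector is entered. The strong Markov property gives
$$\mu_{\rm s}\le\frac{N\ell^2}\beta,\qquad\mu_{\rm r}\le\frac{e^{-7}N\ell^2}\beta,\qquad\mu_{\rm f}\ge\frac{N\ell^2}{128\beta}.$$
Thus $\mu_{\rm r}\le\mu_{\rm f}/6$ and $\mu_{\rm s}\le128\mu_{\rm f}$.

*A lower bound on $\mu_{\rm f}$.* Let $f=(r-1/2)^2$. Then $Qf-f$ is at most $4\beta/W^2$ on the coins and vanishes elsewhere. By (B.1),
$$\omega\mu_{\rm a}/4\le\omega\mu f=\mu(Qf-f)\le C\beta\mu_{\rm f}/W^2.$$
Since $\omega\le2\beta/W^2$, we obtain
$$1=\omega(\mu_{\rm a}+\mu_{\rm s}+\mu_{\rm f}+\mu_{\rm r})\le C\beta\mu_{\rm f}/W^2.$$
Substituting into (C.1) proves the lemma. ∎

### C.2 Two Priors with Matching Moments

**Lemma 5.** Let $M\ge1$ be an integer and let $B\ge2$. There are symmetric laws $\nu_0,\nu_1$ on $[-MB,MB]$ with equal moments up to order $M$ such that
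$$\mathbb E_{\nu_0}|X|\le\frac{3(1+\log M)}B,\qquad\mathbb E_{\nu_1}\big||X|-1\big|\le\frac{3(1+\log M)}B.$$

*Proof.* Let $y_k=(kB)^2$ and $G(y)=y(y-1)\prod_{k=1}^M(1-y/y_k)$. Give each of the $M+2$ roots $y$ the weight $w(y)=1/G'(y)$. Lagrange interpolation shows that $\sum_yw(y)y^j=0$ for $0\le j\le M$.

We have $w(0)=-1$ and $w(1)>0$. Also,
$$|G'(y_k)|=(y_k-1)\prod_{j\ne k}\Big|1-\frac{k^2}{j^2}\Big|=(y_k-1)\frac{(M-k)!\,(M+k)!}{2(M!)^2}\ge\frac{y_k}3.$$
The negative and positive parts of $w$ have a common mass, which is at least $1$. Normalize them to obtain two laws for a variable $Y$. Let $\nu_0$ and $\nu_1$, respectively, be the laws of $\pm\sqrt Y$ with a fair sign. Both expectations in the lemma are at most $\sum_k3/(kB)$. ∎

### C.3 Proof of Theorem 3

**(a)** Take $K=2$ and $\ell=\lfloor\sqrt{\beta H}/2\rfloor\ge1$. Use $J=\lfloor|\mathbf S|/(6W)\rfloor$ disjoint copies of the instance, and let $N_{\rm tot}$ be the sample budget. When all parameters are zero, some copy receives at most $N_{\rm tot}/J$ samples in expectation.

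Set both parameters of that copy to $t=3\bar\epsilon/(c_1W)$. This is at most $1/(4W)$ because $\bar\epsilon\le c$. By Lemma 4(i), the value at its middle hub drops by at least $3\bar\epsilon$.

Each sample from that copy contributes at most $3\beta t^2$ to the KL divergence between the two laws of the data. The estimator distinguishes the two instances with probability at least $3/4$. So the chain rule and Pinsker's inequality give $3\beta t^2N_{\rm tot}/J\ge1/2$. Hence
$$N_{\rm tot}\ge\frac{c|\mathbf S|W}{\beta\bar\epsilon^2}\ge\frac{c|\mathbf S|H^{5/2}}{\sqrt{\mathfrak p}\,\epsilon^2}.$$

**(b)** If $\delta H\le10^3$, the claim follows from (a). Otherwise take $\ell=\lceil7/\kappa\rceil$, and let $K$ be the largest even integer not exceeding $\sqrt{\beta H}/\ell$. Then $2\le K\le\sqrt{\delta H}$ and $W^2\ge\beta H/4$. Set
$$t=\frac{5\bar\epsilon}{c_1W},\qquad M=\lceil\log_2(4K)\rceil,\qquad B=C_2(1+\log M),$$
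with $C_2$ a large absolute constant.

Under hypothesis $j\in\{0,1\}$, draw $X_1,\dots,X_{K-1}$ independently from $\nu_j$ and put $\tau_{i,\pm}=\pm tX_i$. Since $MB\le CK$ and $\bar\epsilon\le c$, we have $t\le1/(4W)$ and $tMB\le1/4$.

*The values are separated.* Compare $\tau$ with the zero vector under hypothesis $0$. Under hypothesis $1$, compare it with the vector obtained by replacing each $X_i$ with its sign. By Lemmas 3 and 5, the expected absolute change in $F$ is at most $CtW/C_2$ in both cases.

Choose $C_2$ large. By Markov's inequality and Lemma 4(ii), with probability at least $0.95$ in each case,
$$F\ge\tfrac12-\tfrac14c_1tW\ \text{ under hypothesis }0,\qquad F\le\tfrac12-\tfrac34c_1tW\ \text{ under hypothesis }1.$$
These thresholds differ by more than $2\bar\epsilon$. The estimator therefore yields a test with both error probabilities at most $0.3$. So the two laws of the data have total variation distance at least $0.4$.

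*The data are close.* The coins of hub $i$ produce $N_1\le4\ell n$ draws, and no other draw depends on $X_i$. Let $\mathcal L_x$ be their likelihood ratio for $X_i=x$ against $X_i=0$. Each draw contributes a factor $1\pm txY$, where under $X_i=0$ the variable $Y$ has mean zero and variance $\varsigma=2\beta/(1-\alpha_0^2)\le3\beta$. Hence $\mathbb E\,\mathcal L_x\mathcal L_{x'}=(1+\varsigma t^2xx')^{N_1}$, and
$$\mathbb E\Big(\int\mathcal L_x\,d(\nu_1-\nu_0)\Big)^2=\sum_{k>M}\binom{N_1}k(\varsigma t^2)^k\Big(\int x^k\,d(\nu_1-\nu_0)\Big)^2.$$

Suppose that $12\ell n\beta(tMB)^2\le1/4$. Then this sum is at most $4\sum_{k>M}4^{-k}$. The total variation distance is thus at most $2^{-M}$ for one hub, and at most $K2^{-M}\le1/4$ overall. This is a contradiction. Therefore
$$n\ge\frac{cW^2}{\ell\beta\bar\epsilon^2(MB)^2}\ge\frac{cH^3\sqrt{\delta/\mathfrak p}}{\epsilon^2\log^3(\delta H)}.$$
Since $\delta\ge1/H$, we have $\sqrt{\delta/\mathfrak p}\ge\Lambda/\sqrt2$, which completes the proof. ∎

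## D Proof of Theorem 4

**(a)** Appendix B.4 uses the gap only to bound $\|q^\circ-q^*\|_\infty$. It therefore suffices to prove the normalized bound $\|q^\circ-q^*\|_\infty\le C\sqrt{HL/n}$ without a gap. Use the notation of Appendix B.3, and let $v^\circ=v(q^\circ)$.

Monotonicity gives $v^\circ\ge w$. So (B.8) yields $v^\circ-v\ge-C\sqrt{HL/n}$.

For the other direction, restrict attention to the actions of a greedy policy for $q^\circ$. Let $Q$ consist of the worst-case rows for $v$ at these actions. Then $v^\circ-v\le R^Q_\omega z$ and $Qv\le v+\omega$. Lemma 2(i) with $u=1-v$ gives $R^Q_\omega\sigma\le C\sqrt H$. By (B.6), $v^\circ-v\le C\sqrt{HL/n}$.

Finally, $\|q^\circ-q^*\|_\infty\le\|z\|_\infty+\|v^\circ-v\|_\infty$.

**(b)** In Appendix C.1, take $\delta=0$ and $\ell=1$, and let $K$ be the largest even integer not exceeding $\sqrt{\beta H}$. Replace each selector with two deterministic actions leading to the two coins. At all other states, the two actions coincide. Use the rewards $1-r$, and let $F$ be one minus the normalized optimal value at $s_0$. Then $F$ is the minimum over policies of the value for the rewards $r$.

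Lemma 3 holds with $Q$ the kernel of a minimizing policy. The conclusion of Lemma 4(ii) holds without the condition on $\kappa\ell$. Indeed, let $Q$ always choose the falling coin. Then $\mu_{\rm r}=0$, $\mu_{\rm s}=N$ and $\mu_{\rm f}\ge N/(32\beta)$, and the rest of that proof applies.

The argument of Appendix C.3(b), now with $N_1=4n$, gives
$$n\ge\frac{cW^2}{\beta\bar\epsilon^2(MB)^2}\ge\frac{cH^3}{\epsilon^2\log^3H}.\qquad∎$$
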